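# A Short Arc-Length Proof Of The First-Order Bound On Maximum Missed-Thrust-Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinha and Beeson gave a closed-form certificate for how long a spacecraft can lose thrust before the linearization about its nominal trajectory exceeds a relative error tolerance. We give a shorter, self-contained proof. The certificate is the time needed to travel the safe radius under a quadratic speed limit, and one change of variables in the arc length establishes it. No comparison principle is used, and no Riccati envelope has to be solved and inverted. The result applies to control-affine dynamics linearized with the drift Jacobian, with a Hessian bound on a tube containing the safe radius. The original proof also relies on these conditions, and examples show that they cannot be dropped. Two of the three closed forms are recovered verbatim, and the third with a corrected prefactor. When the lost forcing is bounded below and the tube is wide enough, we also show that the explicit certificate is the best one obtainable from the bounding constants alone.

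## Nomenclature

| Symbol | Meaning |
|---|---|
| $\xi^\dagger,\ u^\dagger$ | reference state and control |
| $\xi^\omega$ | state during the outage |
| $\tilde\xi,\ \tilde u$ | state and control deviations |
| $A_t,\ B_t,\ r$ | coefficients and remainder of the linearization |
| $\alpha,\ \beta,\ H$ | bounds on $A_t$, $B_t$ and the Hessian of the drift |
| $f_{\min},\ f_{\max}$ | bounds on the lost forcing |
| $\varepsilon,\ \delta,\ \rho$ | tolerance, safe radius, tube radius |
| $\Delta\tau,\ \delta\tau_{\max}$ | outage duration, certified duration |
| $\ell,\ v,\ T$ | arc length, speed limit, travel time |

## I. Introduction

Low-thrust spacecraft keep their engines on for long periods, so a safe-mode entry often interrupts a planned burn [1]. Such an interruption is called a *missed thrust event* (MTE). Recovery is easiest to plan with a linear model about the nominal trajectory, and a designer therefore needs to know how long an outage that model can describe.

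Work on MTEs follows two main lines. *Analysis* methods measure the margins of a fixed trajectory [2]. *Design* methods place the outage inside the optimization, either through explicit recovery trajectories [3] or through a stochastic switching model [4]. Sinha and Beeson [5] proposed a bi-level design method whose lower level is a linear-quadratic regulator. Their main theorem [5, Theorem 1] certifies the linear model for an explicit duration $\delta\tau_{\max}$. We know of no proof of this theorem other than theirs. It differentiates the norm of the deviation, introduces an auxiliary Riccati equation, and applies the comparison principle for scalar differential inequalities. It then solves the Riccati equation in three regimes and inverts each solution.

Our argument comes from an older tradition, in which time is estimated by integrating the reciprocal of a growth bound. This integral appears in the work of Osgood [6] and Wintner [7]. Applying it to an increasing integral majorant, here the arc length, is the standard proof of the inequality of LaSalle [8] and Bihari [9], and we claim no novelty for that device. In control, El-Kebir et al. [10] bound the growth of trajectory deviations after a change in control authority. Abdel Aal et al. [11] use the reciprocal integral to obtain sharp lower bounds on arrival times. None of these results is invoked below: the proof needs only Taylor's theorem and integration by substitution.

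The contributions are the following.

1. We prove the theorem of [5] by estimating the exit time directly. One chain of inequalities, Eq. (7), replaces the envelope lemma [5, Lemma 3] and the inversions that follow it. The argument works in any norm and avoids differentiating the norm at the origin, where the deviation starts.
2. We correct the statement where it is false as printed. The third closed form needs the prefactor $2/(H\gamma)$ in place of $1/\gamma$. The Hessian bound must hold on a tube, and a state-dependent input matrix requires the drift Jacobian.
3. Under a lower bound on the lost forcing, and for a tube containing the explicit safe radius, we show that no longer duration can be certified from the same constants.

In § II we describe the deviation dynamics. In § III we state and prove the theorem, and then treat the explicit safe radius and its optimality. We conclude in § IV. The Appendix contains the examples that force the corrections.

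## II. Problem Formulation

Shift time so that the MTE occupies $[0,\Delta\tau]$, and consider the control-affine system

$$
\dot\xi=f(t,\xi)+G(t,\xi)\,u,\qquad \xi\in\mathbb R^n,\quad u\in\mathbb R^m .
$$

As in [5], two solutions on $[0,\Delta\tau]$ with a common initial state are given. The *reference* $\xi^\dagger$ is driven by a piecewise continuous control $u^\dagger$, and the *realization* $\xi^\omega$ has zero control. Put $\tilde\xi=\xi^\omega-\xi^\dagger$ and $\tilde u=-u^\dagger$, and define

$$
A_t=\nabla_\xi f(t,\xi_t^\dagger),\qquad B_t=G(t,\xi_t^\dagger),\qquad
r(t,x)=f(t,\xi_t^\dagger+x)-f(t,\xi_t^\dagger)-A_tx .
$$

Subtracting the two equations of motion gives

$$
\dot{\tilde\xi}_t=A_t\tilde\xi_t+B_t\tilde u_t+r(t,\tilde\xi_t),\qquad \tilde\xi_0=0. \tag{1}
$$

Time derivatives are understood away from the finitely many jumps of $u^\dagger$.

Fix $\varepsilon\in(0,1)$. The linear model is *sufficient* at time $t$ if

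$$
\|r(t,\tilde\xi_t)\|\le\varepsilon\,\|A_t\tilde\xi_t+B_t\tilde u_t\|. \tag{2}
$$

A number $\delta>0$ is a *safe radius* if Eq. (2) holds at every $t\in[0,\Delta\tau]$ for which $\|\tilde\xi_t\|\le\delta$. The statement in [5] uses the largest safe radius, while its proof uses an explicit one. We cover both.

## III. Theoretical Results: Certified Missed Thrust Duration

The assumptions are listed in § III.A, and the complete proof is in § III.B. The results of § III.C supply a computable radius and are not used in that proof.

### A. Mathematical Preliminaries

#### 1. Assumptions

Fix any norms on $\mathbb R^n$ and $\mathbb R^m$, and use the induced norms for linear and bilinear maps. Let $\alpha\ge0$ and $\beta,H,\rho,\bar u>0$. The bounds below are required for all $t\in[0,\Delta\tau]$.

- **(A1) Regularity:** $f$ and $G$ are continuous, and $f$ is $C^2$ in $\xi$.
- **(A2) First-order bounds:** $\|A_t\|\le\alpha$ and $\|B_t\|\le\beta$.
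- **(A3) Second-order bound:** $\|\nabla_\xi^2f(t,\xi)\|\le H$ whenever $\|\xi-\xi_t^\dagger\|\le\rho$.
- **(A4) Control bound:** $\|u_t^\dagger\|\le\bar u$. We write $f_{\max}=\beta\bar u$.

This setting makes explicit two conditions that the proof in [5] uses. First, (A3) is printed there along the reference only, but it is applied on a tube in § V.D and the Appendix of that paper.

Second, Theorem 1 of [5] takes $A_t$ to be the Jacobian of $f+Gu^\dagger_t$. This equals our $A_t$ when $G$ does not depend on the state, as in all the examples of [5]. In general the two remainders differ by a term linear in $x$, so the quadratic remainder estimate of [5] holds on a tube only when the two Jacobians agree. Appendix B shows that neither condition can be omitted.

#### 2. Additional Notation

For $s\ge0$, define the *speed limit* and the *travel time* by

$$
v(s)=f_{\max}+\alpha s+\tfrac H2s^2,\qquad T(s)=\int_0^s\frac{d\sigma}{v(\sigma)} .
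$$

The function $v$ is positive, and both functions are strictly increasing.

### B. Main Theorem

**Theorem 1 (Maximum Missed Thrust Duration).** *Assume (A1)–(A4), let $\delta\le\rho$ be a safe radius, and set $\delta\tau_{\max}=T(\delta)$.*

**(a) Sufficiency.** *The bound $\|\tilde\xi_t\|\le\delta$ and Eq. (2) hold for $0\le t\le\min\{\delta\tau_{\max},\Delta\tau\}$. If $\delta$ is the largest of all safe radii, then $\delta\tau_{\max}\in(0,\Delta\tau)$.*

**(b) Uniqueness and maximality.** *The number $\delta\tau_{\max}$ is the unique time at which the solution of $\dot{\bar\rho}=v(\bar\rho)$, $\bar\rho_0=0$, equals $\delta$, which is its definition in [5]. The constants in (A1)–(A4) do not guarantee $\|\tilde\xi_t\|\le\delta$ for any longer time.*

**(c) Closed forms.** *Let $\Delta=\alpha^2-2Hf_{\max}$.*

*(i) If $\Delta>0$, then with $r_1=(-\alpha+\sqrt\Delta)/H$ and $r_2=(-\alpha-\sqrt\Delta)/H$,*

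$$
\delta\tau_{\max}=\frac{2}{H(r_1-r_2)}\ln\frac{r_2(\delta-r_1)}{r_1(\delta-r_2)} . \tag{3}
$$

*(ii) If $\Delta=0$, then*

$$
\delta\tau_{\max}=\frac{\delta}{\frac\alpha2\delta+\frac{\alpha^2}{2H}} . \tag{4}
$$

*(iii) If $\Delta<0$, then with $\gamma=\sqrt{-\Delta}/H$ and $\phi=\tan^{-1}\frac{\alpha}{\gamma H}$,*

$$
\delta\tau_{\max}=\frac{2}{H\gamma}\left(\tan^{-1}\frac{\delta+\alpha/H}{\gamma}-\phi\right). \tag{5}
$$

*Proof.*

**Step 1: Bounding the speed.** When $\|\tilde\xi_t\|\le\delta$, Taylor's theorem and (A3) give $\|r(t,\tilde\xi_t)\|\le\frac H2\|\tilde\xi_t\|^2$. By Eq. (1), (A2) and (A4),

$$
\|\dot{\tilde\xi}_t\|\le v(\|\tilde\xi_t\|). \tag{6}
$$

**Step 2: Bounding the time.** Suppose that $\|\tilde\xi_t\|>\delta$ for some $t\in[0,\Delta\tau]$. Let $t_*<t$ be the first time at which the norm equals $\delta$. The arc length $\ell_s=\int_0^s\|\dot{\tilde\xi}_\sigma\|\,d\sigma$ is at least $\|\tilde\xi_s\|$. Hence $\ell_{t_*}\ge\delta$, and Eq. (6) gives $\dot\ell_s\le v(\ell_s)$ on $[0,t_*]$. Therefore

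$$
\delta\tau_{\max}=T(\delta)\le T(\ell_{t_*})=\int_0^{t_*}\frac{\dot\ell_s}{v(\ell_s)}\,ds\le t_*<t. \tag{7}
$$

So the deviation can exceed $\delta$ only after $\delta\tau_{\max}$, and until then Eq. (2) holds because $\delta$ is safe. If $\delta$ is the largest safe radius, such a time $t$ exists, since otherwise every larger radius would also be safe. Then Eq. (7) gives $0<\delta\tau_{\max}<\Delta\tau$. This proves (a).

**Step 3: Attaining the bound.** Since $T'=1/v$, the solution in (b) is $\bar\rho=T^{-1}$. It equals $\delta$ only at time $T(\delta)$ and exceeds $\delta$ afterwards. It is also the deviation of the scalar system $\dot\xi=v(\xi)-\beta u$ about $\xi^\dagger\equiv0$, $u^\dagger\equiv\bar u$. This system satisfies (A1)–(A4) with $\Delta\tau=T(2\delta)$, which proves (b).

**Step 4: Evaluating the integral.** The elementary primitives of $1/v$ are as follows.

| Case | $v(s)$ | Primitive of $1/v$ on $s\ge0$ |
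|---|---|---|
| $\Delta>0$ | $\frac H2(s-r_1)(s-r_2)$, with $r_2<r_1<0$ | $\frac{2}{H(r_1-r_2)}\ln\frac{s-r_1}{s-r_2}$ |
| $\Delta=0$ | $\frac H2(s+\alpha/H)^2$, with $\alpha>0$ | $-\frac{2}{Hs+\alpha}$ |
| $\Delta<0$ | $\frac H2\left[(s+\alpha/H)^2+\gamma^2\right]$ | $\frac{2}{H\gamma}\tan^{-1}\frac{s+\alpha/H}{\gamma}$ |

Evaluating them between $0$ and $\delta$ gives Eqs. (3)–(5). ∎

Equations (3) and (4) are identical to those of [5]. Equation (5) agrees with the printed formula only when $H=2$, and Appendix A shows that the printed formula can certify too long an outage. The parameter regime reported in the experiments of [5] has $\Delta>0$ and is not affected by this correction.

### C. Complementary Results

#### 1. An Explicit Safe Radius

Suppose in addition that

$$
\|B_tu_t^\dagger\|\ge f_{\min}>0\qquad\text{for all }t\in[0,\Delta\tau]. \tag{8}
$$

In [5], $f_{\min}$ is taken to be $\beta\underline u$, where $\underline u$ is a lower bound on $\|u^\dagger_t\|$. This satisfies Eq. (8) when $B_t/\beta$ is an isometry, for example when $B_t=[0\ \ I]^\top$ and $\beta=1$ in Euclidean norms. In general Eq. (8) must be checked directly, because $\beta$ is only an upper bound.

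The following radius is that of [5, Lemma 2].

**Lemma 1 (Explicit Safe Radius).** *Assume (A1)–(A4) and Eq. (8), and let*

$$
\hat\delta=\frac{\sqrt{\varepsilon^2\alpha^2+2\varepsilon Hf_{\min}}-\varepsilon\alpha}{H}.
$$

*Then $\min\{\hat\delta,\rho\}$ is a safe radius.*

*Proof.* The number $\hat\delta$ is the positive root of $\frac H2s^2=\varepsilon(f_{\min}-\alpha s)$. For $\|x\|\le\min\{\hat\delta,\rho\}$, Taylor's theorem and the triangle inequality give

$$
\|r(t,x)\|\le\tfrac H2\hat\delta^2=\varepsilon(f_{\min}-\alpha\hat\delta)\le\varepsilon\|A_tx+B_t\tilde u_t\|. \qquad ∎
$$

The root equation forces $\alpha\hat\delta<f_{\min}$, so the additional cap $f_{\min}/\alpha$ in [5] is never active. The duration $T(\hat\delta)$ depends only on the constants and can exceed a short outage. This is why Theorem 1(a) asserts $\delta\tau_{\max}<\Delta\tau$ only for the largest safe radius.

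#### 2. Optimality Of The Explicit Certificate

Theorem 1(b) concerns the exit from a ball. The next result shows that Eq. (2) itself can fail arbitrarily soon after $T(\hat\delta)$. Thus, when $\hat\delta\le\rho$, the explicit certificate is optimal over the class defined by (A1)–(A4) and Eq. (8).

**Proposition 1 (Optimality).** *Fix $\varepsilon,\alpha,\beta,H,\rho,\bar u$ and $0<f_{\min}\le f_{\max}$. For every $\tau>T(\hat\delta)$, there are a scalar system and an outage satisfying (A1)–(A4) and Eq. (8) for which Eq. (2) fails before time $\tau$.*

*Proof.* Choose $s>\hat\delta$ so close to $\hat\delta$ that $t_*=T(s)<\tau$ and $\alpha s<f_{\min}$. Let $b_t=f_{\max}$ for $t<t_*$ and $b_t=-f_{\min}$ for $t\ge t_*$. Put $c_t=-\int_0^tb_\sigma\,d\sigma$, and consider

$$
\dot\xi=\alpha(\xi-c_t)+\tfrac H2(\xi-c_t)^2-\beta u,\qquad \xi^\dagger=c,\qquad u^\dagger=b/\beta .
$$

All the assumptions hold, and the deviation obeys $\dot{\tilde\xi}=\alpha\tilde\xi+\frac H2\tilde\xi^2+b_t$. It reaches $s$ at time $t_*$ and exists up to some $\Delta\tau>t_*$. Since $s>\hat\delta$,

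$$
|r(t_*,s)|=\tfrac H2s^2>\varepsilon(f_{\min}-\alpha s)=\varepsilon\,|\alpha s+b_{t_*}| .
$$

Hence Eq. (2) fails at $t_*$ and on a short interval after it. ∎

## IV. Conclusion

Under (A1)–(A4), and for a safe radius inside the tube, the missed thrust certificate of Sinha and Beeson is the travel time $\int_0^\delta ds/v(s)$. Its validity follows because a path is at least as long as the distance between its endpoints. Its three closed forms are evaluations of that one integral.

Proposition 1 shows that the explicit certificate cannot be improved uniformly over this class using the same constants. A longer certificate must use further information, such as the direction of the thrust or the position–velocity structure of the dynamics.

## Appendix

All the examples are scalar, with $\xi^\dagger\equiv0$, $u^\dagger\equiv1$, $\alpha=0$ and $\beta=f_{\max}=1$. In each, the linear term in Eq. (2) equals $1$, so sufficiency means $|r|\le\varepsilon$.

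### A. The Prefactor For A Negative Discriminant

Take $\dot\xi=1+4\xi^2-u$, with $\varepsilon=1/25$ and $\Delta\tau=1/2$. Then $H=8$, $\gamma=1/2$, $\phi=0$ and $\tilde\xi_t=\frac12\tan2t$. The largest safe radius is $1/10$. Equation (2) fails exactly when $t>\frac12\tan^{-1}\frac15$, in agreement with Eq. (5). The prefactor $1/\gamma$ printed in [5] gives $2\tan^{-1}\frac15$, which is four times too long.

### B. The Tube And The Drift Jacobian

For a small $\delta>0$, consider the two systems

$$
\dot\xi=1+\varepsilon(\xi/\delta)^3-u
\qquad\text{and}\qquad
\dot\xi=(1+\varepsilon\xi/\delta)(1-u).
$$

Linearize the full right-hand side at $(\xi^\dagger,u^\dagger)$, as printed in [5]. In both systems the state Jacobian and the state Hessian vanish on the reference, and in the second the state Hessian vanishes everywhere. The printed assumptions therefore allow $\alpha=0$ and $H=2$. For these values the two prefactors agree, and the certificate for radius $\delta$ is $\tan^{-1}\delta$.

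The remainder is $\varepsilon(\tilde\xi/\delta)^p$, with $p=3$ and $p=1$ respectively, and $\dot{\tilde\xi}=1+\varepsilon(\tilde\xi/\delta)^p$. Equation (2) fails as soon as $\tilde\xi$ passes $\delta$, which happens at time

$$
\kappa_p\,\delta,\qquad \kappa_p=\int_0^1\frac{d\sigma}{1+\varepsilon\sigma^p}<1 .
$$

For an outage slightly longer than this, $\delta$ is the largest safe radius. Since $\kappa_p$ does not depend on $\delta$, we have $\kappa_p\delta<\tan^{-1}\delta$ for small $\delta$, and the certificate fails. The first system shows that a Hessian bound on the reference alone is not enough. The second shows that the Jacobian of the full right-hand side cannot replace the drift Jacobian when $G$ depends on the state.
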